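# Globally Optimal Deep Threshold Networks: An Entropy-Constrained Convex Program and a Sharp Threshold for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a parallel deep threshold network with weight decay is equivalent to a Lasso problem over activation patterns. When every pattern is realizable, this problem has a closed-form solution. Otherwise it can be exponentially large, and in neither case does it determine predictions on new data. We address both issues for $n$ samples from a fixed distribution with bounded density in dimension at least five, when each subnetwork has width $m$ and $W$ weights with $W\log m\sim\rho n$.

We first show that the global optimum agrees, up to a factor $1+o(1)$, with a convex program that has $n+2$ variables and one relative entropy constraint. This gives the limiting optimal value and a polynomial-time training algorithm. We then prove a sharp phase transition for generalization. Under weak regularization and a mild condition on the noise, all global minimizers are consistent, despite fitting the noise, if and only if $\rho\le\rho_c$. The constant $\rho_c$ is an explicit conditional mutual information. It is also the point at which the closed-form solution becomes exact.

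## 1 Introduction

Networks with the activation $\mathbb 1\{t\ge0\}$ are cheap to evaluate, but their gradients carry no information. Ergen, Gulluk, Lacotte and Pilanci (2023), abbreviated EGLP below, showed that they can still be trained by convex optimization. For a sum of deep subnetworks, weight decay reduces to a Lasso problem whose features are the binary patterns, or *arrangements*, that one subnetwork can produce on the data. If all $2^n$ patterns occur, the arrangements are called *complete*, and the problem becomes

$$\mathcal P^{\rm cf}:=\min_{\boldsymbol\delta\in\mathbb R^n}\ \tfrac12\|\boldsymbol\delta-\mathbf y\|_2^2+\beta\big(\|(\boldsymbol\delta)_+\|_\infty+\|(-\boldsymbol\delta)_+\|_\infty\big).\tag{1}$$

Its solution clips the labels to an interval. Without completeness, their running time is $\mathcal O(n^{3r\prod_l m_l})$ for data of rank $r$ and layer widths $m_l$. They also leave open how global minimizers generalize and how the hidden weights should be reconstructed (EGLP, Appendix B.3).

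Our main result is that these questions have a common answer. One critical subnetwork size separates a phase in which (1) is exact from a phase in which every global minimizer generalizes.

### 1.1 Why should we care about incomplete arrangements?

- Problem (1) does not involve the inputs. With complete arrangements, weight decay cannot favor a meaningful pattern over an arbitrary one.
- With incomplete arrangements, the Lasso depends on the inputs, but in our regime it has $e^{\Theta(n)}$ variables.
- Many hidden weights realize the same pattern. A guarantee for the optimization problem itself must hold for all of them.

### 1.2 Related work

**Convex training.** EGLP build on Pilanci and Ergen (2020). Kim and Pilanci (2024) bound the loss from sampling patterns for two-layer ReLU networks. Udupi et al. (2026) do so for shallow threshold and spiking networks, with a data-dependent factor. We are not aware of an earlier efficient $1+o(1)$ approximation for deep threshold networks with incomplete arrangements and growing width.

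**Overfitting.** Minimum-norm interpolation can be consistent in high-dimensional linear models (Bartlett et al., 2020; Koehler et al., 2021; Barzilai and Shamir, 2026). In fixed dimension, it is inconsistent for the Laplace kernel and for Sobolev norms (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). Haas et al. (2023) obtain consistency there by designing spiky kernels and activations.

The closest work is Harel et al. (2024). They construct interpolating binary-weight threshold networks whose size matches an entropy bound to leading order. They then show that the smallest interpolating network has tempered, nonvanishing excess error under label flips. We study regression with weight decay on a sum of subnetworks. Wyner et al. (2017) proposed that averaging can localize the fit to noise.

**Techniques.** Storing about $\log m$ bits per threshold weight goes back to Lupanov (1973) and Maass (1994). Vershynin (2020) and Rajput et al. (2021) study memorization of general separated data. Entropy conditions for membership in random 0/1 polytopes appear in Dyer et al. (1992). Our construction also uses channel simulation by rejection sampling (Harsha et al., 2010), split-and-share hashing (Dietzfelbinger and Rink, 2009), and the averaging argument of Blackwell (1956).

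### 1.3 Contributions

- We show that the convex hull of the arrangements contains a relative entropy ball whose radius matches the counting bound (Theorem 2.2).
- We reduce training, asymptotically, to a convex program in $n+2$ variables and compute its limit (Theorem 2.3). A near-optimal network can be found in polynomial time (Corollary 2.4).
- We determine when all global minimizers are consistent (Theorem 3.1). The regression function need not be smooth.

**Table 1:** The phases for $\beta=o(n)$. The entry "all consistent" uses the noise condition of Theorem 3.1.

| Capacity | Arrangements | Formula (1) | Global minimizers |
|---|---|---|---|
| $\rho<\rho_c$ | incomplete | off by a constant factor | all consistent |
| $\rho_c<\rho<\log2$ | incomplete | exact | some consistent, some not |
| $\rho>\log 2$ | complete | exact | some consistent, some not |

**Notation and preliminaries:** Logarithms are natural. We write $\mathrm{kl}(q,\pi)=q\log\frac q\pi+(1-q)\log\frac{1-q}{1-\pi}$ and $q^\eta=\eta+(1-2\eta)q$. The average over the training sample is $P_n$, and $\mathbb E$ applied to a predictor refers to a fresh sample. "W.h.p." means with probability tending to one. Positive constants $c,C$ may depend on all fixed parameters.

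## 2 Deep threshold networks with incomplete arrangements

A subnetwork consists of fully connected threshold layers of widths $m_1,\dots,m_{L-2}$, followed by one threshold neuron. Neurons have biases. Let $\mathcal F$ be the set of $\{0,1\}$-valued functions it can compute, and let $\mathcal H(\mathbf X)$ be the set of their patterns on the inputs $\mathbf X$.

A network is a finite sum $f=\sum_kw_kh_k$ with $h_k\in\mathcal F$. By rescaling (EGLP, Lemma 3.1), weight decay training is equivalent to

$$\mathcal P^{\rm noncvx}:=\min_{w,\,h_k\in\mathcal F}\ \frac12\sum_{i=1}^n(f(x_i)-y_i)^2+\beta\|w\|_1.\tag{2}$$

The minimum is attained with at most $n+1$ subnetworks (EGLP, Theorem 3.2). A *global minimizer* is any solution of (2), with any number of subnetworks and any hidden weights.

The class $\mathcal F$ is closed under $h\mapsto1-h$. If $a$ and $b$ are the sums of the negative and positive $w_k$, respectively, then

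$$f=a+(b-a)p,\qquad p\in\mathrm{Conv}\,\mathcal F,\qquad\|w\|_1=b-a.\tag{3}$$

Conversely, for $a\le0\le b$ and $p\in\mathrm{Conv}\,\mathcal F$, the function $bp+a(1-p)$ is a network with $\|w\|_1\le b-a$.

We make two assumptions throughout.

**(A1) Data.** The samples are i.i.d. copies of a fixed pair $(X,Y)$. The input $X$ has a bounded density on $[0,1)^d$ with $d\ge5$. The label satisfies $|Y|\le1$ and is not almost surely zero. We write $f_*(x)=\mathbb E[Y\mid X=x]$.

**(A2) Architecture.** For some $m=m(n)\to\infty$, we have $L=m^{o(1)}$ and $m_l=m^{1+o(1)}$ uniformly in $l\le L-2$. With $W:=\sum_{l=2}^{L-2}m_{l-1}m_l$,

$$\sum_{l=16}^{L-16}m_{l-1}m_l=(1-o(1))W,\qquad\frac{W\log m}{n}\to\rho\in(0,\infty).$$

For example, all widths may equal $m$ while $L\to\infty$ arbitrarily slowly. The depth may also be any fixed $L\ge32$, with width $m$ in layers $15,\dots,L-16$ and width $\lceil m/\log m\rceil$ elsewhere. In all cases $n=m^{2+o(1)}$.

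### 2.1 Characterizing the convex hull of the arrangements

Let $g=(g_0,g_1)$ be bounded functions of $(X,Y)$ and, possibly, of auxiliary randomness drawn independently for each sample. Call $g$ *admissible* if $\mathbb E[e^{g_u}\mid X]\le1$ for $u=0,1$. Put $g[p]=p\,g_1+(1-p)g_0$.

**Lemma 2.1.** *On any $m^{2+o(1)}$ inputs, $\log|\mathcal H(\mathbf X)|\le(1+o(1))W\log m$. Consequently, for each fixed admissible $g$, w.h.p.*
$$\sup_{p\in\mathrm{Conv}\,\mathcal F}P_n\,g[p]\le\rho+o(1).$$

The converse holds for worst-case data. Call inputs *separated* if they lie in distinct dyadic cubes of side $2^{-\lfloor0.9\log_2m\rfloor}$. Under (A1), $\mathcal O(n)$ samples are separated w.h.p., because $n^2m^{-0.9d}\to0$. A *coarse grid* is a partition of $[0,1)^d$ into $m^{o(1)}$ equal dyadic cubes.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$ and $C_0>0$, and let $m$ be large. Let $x_1,\dots,x_N\in[0,1)^d$ be separated, with $N\le C_0W\log m$. Let $\pi:[0,1)^d\to[0,1]$ be constant on the cells of a coarse grid. Then every $\mathbf q\in[0,1]^N$ satisfying*
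$$\sum_{i=1}^N\mathrm{kl}(q_i,\pi(x_i))\le(1-\varepsilon)W\log m$$
*belongs to $\mathrm{Conv}\,\mathcal H(\mathbf X)$. Moreover, in expected time $J\cdot\mathrm{poly}(m)$ one can sample $J$ subnetworks whose average pattern has expected squared distance at most $N/J$ from $\mathbf q$.*

Taking $\pi\equiv\frac12$ shows that the arrangements are complete w.h.p. if $\rho>\log2$. By Lemma 2.1 they are incomplete if $\rho<\log2$. In particular, the sufficient width $C\sqrt n/L$ stated in Lemma 3.3 of EGLP is too small when $\log n\ll L\le n^{o(1)}$. We do not use that lemma.

### 2.2 Entropy-constrained convex formulation

Fix coarse grids whose number of cells tends to infinity. For $\boldsymbol\delta\in\mathbb R^n$, let $\bar\delta_i$ be the mean of $\delta_j$ over the samples in the cell of $x_i$. Define

$$\begin{aligned}\mathcal P^{\rm ent}:=\min_{\boldsymbol\delta,\ a\le0\le b}\quad&\tfrac12\|\boldsymbol\delta-\mathbf y\|_2^2+\beta(b-a)\\ \text{s.t.}\quad&a\le\delta_i\le b\quad\text{for all }i,\\&\sum_{i=1}^n\Big[(\delta_i-a)\log\frac{\delta_i-a}{\bar\delta_i-a}+(b-\delta_i)\log\frac{b-\delta_i}{b-\bar\delta_i}\Big]\le(b-a)W\log m.\end{aligned}\tag{4}$$

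This program is convex because $s\log(s/t)$ is jointly convex. Deleting the last constraint gives (1).

To describe its limit, let $q=q(X,Y)$ take values in $[0,1]$, and set
$$\bar q=\mathbb E[q\mid X],\qquad\mathcal I(q)=\mathbb E\,\mathrm{kl}(q,\bar q).$$
Thus $\mathcal I(q)$ is the conditional mutual information $I(U;Y\mid X)$ for $U\sim\mathrm{Bernoulli}(q)$. For bounded $u=u(X,Y)$, define
$$\|u\|_\rho=\min\{b-a:\ a\le0\le b,\ \ u=a+(b-a)q,\ \ 0\le q\le1,\ \ \mathcal I(q)\le\rho\}.$$

**Theorem 2.3.** *For every sequence $\beta=\beta_n>0$, we have $\mathcal P^{\rm noncvx}/\mathcal P^{\rm ent}\to1$ in probability. The following limits also hold in probability.*

1. *If $\beta/n\to\lambda\in(0,\infty)$, then $\mathcal P^{\rm noncvx}/n\to\min_u\{\frac12\mathbb E(u-Y)^2+\lambda\|u\|_\rho\}$.*
2. *If $\beta/n\to0$, then $\mathcal P^{\rm noncvx}/\beta\to\|Y\|_\rho$. The smallest $\|w\|_1$ of an exactly interpolating network has the same limit.*

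### 2.3 Training complexity

**Corollary 2.4.** *For each fixed $\varepsilon>0$, a randomized algorithm using $\mathrm{poly}(n,1/\beta)$ expected arithmetic operations returns, w.h.p., a network with objective at most $(1+\varepsilon)\mathcal P^{\rm noncvx}$. It needs no knowledge of the data distribution.*

The algorithm solves (4) and then builds the hidden layers by Theorem 2.2. It never enumerates arrangements.

## 3 Generalization of globally optimal networks

We now take $\beta=o(n)$. By Theorem 2.3, the mean squared training error of every global minimizer tends to zero. Let $[a_0,b_0]$ be the smallest interval containing $0$ and the support of $Y$. Define

$$q_0=\frac{Y-a_0}{b_0-a_0},\qquad\rho_c=\mathcal I(q_0)\in[0,\log2].$$

**Theorem 3.1 (Sharp threshold).** *Let $0<\beta=o(n)$.*

1. *Suppose $\rho\le\rho_c$. Assume that, for almost every $x$, the value $f_*(x)$ lies in the support of the law of $Y$ given $X=x$. Then, for every sequence $\varepsilon_n\downarrow0$,*
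$$\sup\big\{\mathbb E(f-f_*)^2:\ f\text{ has objective at most }(1+\varepsilon_n)\mathcal P^{\rm noncvx}\big\}\to0\quad\text{in probability.}$$
2. *If $\rho<\rho_c$, then $\mathcal P^{\rm noncvx}/\mathcal P^{\rm cf}\to\|Y\|_\rho/(b_0-a_0)>1$ in probability. If $\rho>\rho_c$, then $\mathcal P^{\rm noncvx}=\mathcal P^{\rm cf}$ w.h.p.*
3. *Suppose $\rho>\rho_c$. Let $\pi:[0,1)^d\to[0,1]$ be measurable with $\mathbb E\,\mathrm{kl}(q_0,\pi(X))<\rho$, and let $\varepsilon>0$. Then w.h.p. some global minimizer is within $\varepsilon$ of $a_0+(b_0-a_0)\pi$ in $L^2$. In particular, some global minimizers are consistent, while others satisfy*
$$\mathbb E(f-f_*)^2\ge\tfrac14(b_0-a_0)^2\big(1-e^{-(\rho-\rho_c)}\big)^2-o(1).$$

The noise condition holds for any centered additive noise whose conditional support contains zero. Part 1 covers minimum-norm interpolants, by Theorem 2.3. It also covers near-minimizers of the original weight decay objective, whose infimum is generally not attained.

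**Example 3.1.** Let $Y$ be uniform on $[-1,1]$ and independent of $X$. Then $\rho_c=\log2-\frac12$. The transition occurs at about 28% of the number of weights needed for complete arrangements.

### 3.1 A geometric interpretation

When $\rho\le\rho_c$, weight decay shrinks $b-a$ until the rescaled labels reach the boundary $\mathcal I(q)=\rho$. Fitting the sample then uses the entire capacity of the subnetworks. The next result shows that this also determines their average away from the sample.

**Proposition 3.2 (Rigidity).** *Suppose $\mathcal I(q)\ge\rho$ and, for almost every $x$, the value $\bar q(x)$ lies in the conditional support of $q$. For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $p\in\mathrm{Conv}\,\mathcal F$ with $P_n|p-q|\le\delta$ satisfies $\mathbb E|p-\bar q|\le\varepsilon$.*

Under the noise condition, this settles the role of weight reconstruction. Up to $\rho_c$, all reconstructions give asymptotically the same predictor. Beyond $\rho_c$, the objective no longer determines the predictor.

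## 4 Extensions to other loss functions

**Corollary 4.1.** *Let $\ell(t,y)\ge0$ be convex in $t$, with $\ell$ and $\partial_t\ell$ jointly continuous. Replace the squared loss by $\ell$ in (2) and (4). If $\beta/n\to\lambda\in(0,\infty)$, then both optimal values, divided by $n$, converge in probability to*
$$\min_u\{\mathbb E\,\ell(u,Y)+\lambda\|u\|_\rho\}.$$

## 5 Conclusion

When subnetwork capacity is proportional to the sample size, the exponentially large Lasso for deep threshold networks reduces asymptotically to a single entropy constraint. Whether this constraint is active decides both the validity of the closed-form solution and the consistency of all global minimizers.

Our results are asymptotic and do not cover $W\log m=o(n)$. Binary labels with random flips violate the noise condition. For them, the optimal value, the algorithm, and parts 2 and 3 of Theorem 3.1 still hold, but the consistency of all minimizers remains open.

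## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- M. Dietzfelbinger, M. Rink. Applications of a splitting trick. *ICALP*, 2009.
- M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 1992.
- T. Ergen, H. I. Gulluk, J. Lacotte, M. Pilanci. Globally optimal training of neural networks with threshold activation functions. *ICLR*, 2023.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
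- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.
- S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*, 2021.
- O. Lupanov. On the synthesis of threshold circuits. *Problemy Kibernetiki*, 1973.
- W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. *NeurIPS*, 2021.
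- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- H. Udupi, C. Ang, S. Kim, X. Yang, C. Zhai. Convex optimization of spiking neural networks with global and approximation guarantees. arXiv:2605.08022, 2026.
- R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.
- A. Wyner, M. Olson, J. Bleich, D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 2017.

# Appendix

## A Proofs of the results in the main paper

We use the following standard consequence of symmetrization, contraction and McDiarmid's inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Let $\mathcal G$ be a class of $[0,1]$-valued functions and $\pi$ a fixed $[0,1]$-valued function. Take $k$ i.i.d. inputs and independent uniform signs $s_i$. With probability at least $1-e^{-2\sqrt k}$, all $p\in\mathcal G$ satisfy

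$$\mathbb E|p-\pi|\le\frac1k\sum_i|p(x_i)-\pi(x_i)|+2\mathfrak R+k^{-1/4},\qquad\mathfrak R:=\mathbb E\sup_{p\in\mathcal G}\frac1k\sum_is_ip(x_i).\tag{5}$$

If $\mathcal G$ is the convex hull of a class with at most $P$ binary patterns on $k$ points, Massart's lemma gives $\mathfrak R\le\sqrt{2\log P/k}$.

### A.1 Lemma 2.1

On $N$ points, a neuron with $k<N$ inputs has at most $(eN/(k+1))^{k+1}$ patterns, by Sauer's lemma. For $N=m^{2+o(1)}$ and $k=m^{1+o(1)}$, the logarithm of this bound is $(1+o(1))k\log m$. Sum over the neurons, layer by layer. The first layer and the output neuron contribute only $m^{1+o(1)}$. This proves the first claim.

Now condition on $\mathbf X$. For each pattern $h$, admissibility and independence give $\mathbb E\exp(nP_ng[h])\le1$. By Markov's inequality and a union bound,
$$\max_h nP_ng[h]\le\log|\mathcal H(\mathbf X)|+\log n$$
with probability at least $1-1/n$. Since $g[p]$ is affine in $p$, the bound extends to the convex hull. ∎

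### A.2 Theorem 2.2

We first give two circuit constructions. A threshold neuron can copy a bit, so values can be carried to later layers.

**Lemma A.1 (Step functions).** *Let $v$ be an integer-valued affine function of $k$ bits in some layer. Let $F:\mathbb Z\to\{0,1\}$ change value at most $s$ times. Then $F(v)$ can be computed by three more layers of width $\mathcal O(\sqrt s+k)$.*

*Proof.* List the integers $t$ with $F(t)\ne F(t-1)$ as $t_1<t_2<\cdots$. Extend the list by increasing integers larger than every possible $v$. Let $r$ be the least even integer exceeding $\sqrt s$.

The first layer copies the bits and computes $\mathbb 1\{v\ge t_{jr}\}$ for $1\le j\le r$. Suppose $A$ of these neurons fire. For $1\le i\le r$,
$$t_{Ar+i}=t_i+\sum_j(t_{jr+i}-t_{(j-1)r+i})\,\mathbb 1\{v\ge t_{jr}\}.$$
The second layer can therefore compute $e_i=\mathbb 1\{v\ge t_{Ar+i}\}$. The number of change points up to $v$ is $Ar+\sum_ie_i$. Its parity equals $e_1-e_2+e_3-\cdots$, so one further neuron computes $F(v)$. ∎

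In particular, three layers compute a parity of $k$ bits with width $\mathcal O(k)$, and any Boolean function of $k$ bits with width $\mathcal O(2^{k/2})$.

Fix $\gamma\in(0,1/10)$, and let $M$ be the largest power of two not exceeding $m^{1-2\gamma}$. In each of the layers $15,\dots,L-16$, reserve $m_l'=\lfloor(1-1/\log m)m_l\rfloor$ *memory neurons*. An *address* is a triple $(l,r,k)$ of a layer, a row and a column, where
$$16\le l\le L-16,\qquad1\le r\le m'_{l-1},\qquad0\le k<K_l:=\lfloor(1-\gamma)m_l'\rfloor.$$
By (A2), there are $(1-\gamma-o(1))W$ addresses.

**Lemma A.2 (Table lookup).** *Let $T$ be any map from addresses to $\{0,\dots,M-1\}$. Given the binary digits of an address in layer 8, one can compute the digits of its $T$-value in layer $L-11$. This uses the memory neurons and at most $m^{1-\gamma}$ other neurons per layer. The weights can be found in expected polynomial time.*

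*Proof.* **Balancing the increments.** Draw independent uniform masks $\mu_k\in\{0,\dots,M-1\}$. In a given row $(l,r)$, put
$$v_k=T(l,r,k)\oplus\mu_k,\qquad v_{-1}=0,\qquad D_k=v_k-v_{k-1},$$
where $\oplus$ is bitwise XOR. For $k\ge1$, we have $\Pr(D_k=e)=(M-|e|)/M^2$ for $|e|<M$. The increments with even $k$ are independent, as are those with odd $k$.

By Chernoff's inequality, the value $e$ occurs in the row at most
$$n_{l,e}:=\big\lceil(1+\gamma/2)K_l(M-|e|)/M^2+m^\gamma\big\rceil$$
times, except with probability $\exp(-cm^\gamma)$. A union bound lets us fix masks for which this holds for all rows and all $e$.

Since $\sum_en_{l,e}\le(1+\gamma/2)K_l+\mathcal O(m^{1-\gamma})\le m_l'$, we can give the label $e$ to $n_{l,e}$ memory neurons of layer $l$. Give the remaining neurons label zero, and write $e_j$ for the label of neuron $j$.

For each row $r$, assign the columns $k$ injectively to neurons $j$ with $e_j=D_k$, and set $t_j(r)=k$. Set $t_j(r)=K_l$ for unassigned neurons. Telescoping gives

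$$\sum_je_j\,\mathbb 1\{k\ge t_j(r)\}=v_k.\tag{6}$$

**Using each layer in two modes.** Let $E_l$ indicate that the input address belongs to layer $l$, with $E_{15}=E_{L-15}=0$. In layer 9, compute the $E_l$ and their products with the digits of $r$ and $k$. Carry these $m^{o(1)}$ bits forward.

Let $\sigma_j^{(l)}$ denote the memory activations, and put $t_j(0)=0$. Give memory neuron $j$ in layer $l$ the preactivation
$$E_lk+E_{l+1}(r-j)-\sum_{j'}\big(t_j(j')-t_j(j'-1)\big)\sigma_{j'}^{(l-1)}-\Omega(1-E_l-E_{l+1}).$$
The sum is omitted for $l=15$, and $\Omega$ is a sufficiently large polynomial in $m$. There are three cases.

- If $E_l=E_{l+1}=0$, the memory neurons of layer $l$ are silent.
- If $E_{l+1}=1$, those of layer $l-1$ are silent, so $\sigma_j^{(l)}=\mathbb 1\{r\ge j\}$.
- If $E_l=1$, the sum telescopes to $t_j(r)$, so $\sigma_j^{(l)}=\mathbb 1\{k\ge t_j(r)\}$.

**Reading the result.** Maintain a register of $M-1$ bits, initially zero, with the update
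$$R_i^{(l+1)}=\mathbb 1\Big\{\sum_je_j\sigma_j^{(l)}-i-\Omega(1-E_l)+2\Omega R_i^{(l)}\ge0\Big\}.$$
By (6), $R_i^{(L-15)}=\mathbb 1\{v_k\ge i\}$. Each binary digit of $v_k$ is affine in these bits, and is obtained in layer $L-14$.

Lemma A.1 computes $\mu_k$ in layers 9–11 with width $m^{1/2+o(1)}$. Three layers after $L-14$ remove the mask. ∎

**Proof of Theorem 2.2.** We construct a random subnetwork with approximately prescribed means on the data, and then remove the approximation error.

*Step 1: Slack.* We have $\mathrm{kl}(q,\pi^\eta)\le\mathrm{kl}(q,\pi)-\log(1-2\eta)$. Also, $\mathrm{kl}$ is uniformly continuous on $[0,1]\times[\eta,1-\eta]$. Hence there are constants $\eta,\zeta>0$ with the following property. For every $\mathbf q'\in[0,1]^N$ with $\|\mathbf q'-\mathbf q\|_\infty\le\zeta$, the costs
$$c_i:=\mathrm{kl}(q_i',\pi_i)+\eta,\qquad\pi_i:=\pi^\eta(x_i),$$
satisfy $\eta\le c_i\le C$ and $\sum_ic_i\le(1-\varepsilon/2)W\log m$. Fix such a $\mathbf q'$, and take $\gamma=\varepsilon/20$. All estimates below are uniform in $\mathbf q'$.

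*Step 2: Assigning addresses.* The *key* of an input is the integer formed by concatenating the first $\lfloor0.9\log_2m\rfloor$ binary digits of its coordinates. The data points have distinct keys.

Let $S$ be a power of two with $m^\gamma\le S<2m^\gamma$. Sort the points by key, and split them greedily into consecutive *runs* of total cost at most $(1-\gamma)S\log M$. Each run has at most $m^{\gamma+o(1)}$ points. The number $G$ of runs satisfies
$$GS\le(1+o(1))\frac{1-\varepsilon/2}{(1-\gamma)(1-2\gamma)}W\le(1-2\gamma)W.$$
We can therefore give each run its own block of $S$ addresses within one row, starting at a column divisible by $S$.

Apply a uniformly random $\mathbb F_2$-linear map to each key, obtaining an *identifier* of $\lceil3\gamma\log_2m\rceil$ bits. Declare a point *exceptional* if it shares its identifier with another point of its run. This has probability at most $m^{-2\gamma+o(1)}$.

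Next draw a uniformly random function from identifiers to $\{0,\dots,S-1\}$. It selects each point's address within its block. The nonexceptional points with a common address form a *bucket*.

Condition on the identifiers, and fix a nonexceptional point. The cost of the other points in its bucket is a sum of independent variables in $[0,C]$, with mean at most $(1-\gamma)\log M$. By Chernoff's inequality, the bucket has cost above $(1-\gamma/2)\log M$ with probability at most $m^{-c}$. Declare the points of all such buckets exceptional too.

For each exceptional point, draw $U_i\sim\mathrm{Bernoulli}(q_i')$.

*Step 3: Storing one word per bucket.* Draw independent uniform variables $\omega(v,\iota)\in[0,1]$ for all words $v\in\{0,\dots,M-1\}$ and identifiers $\iota$. At a point with identifier $\iota_i$, the word $v$ decodes to $\mathbb 1\{\omega(v,\iota_i)\le\pi_i\}$.

Fix a remaining bucket. It has at most $\eta^{-1}\log M$ points, all with distinct identifiers. Its $M$ decoded vectors are therefore i.i.d. with law $\Pi=\bigotimes_i\mathrm{Bernoulli}(\pi_i)$. Put
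$$Q=\bigotimes_i\mathrm{Bernoulli}(q_i'),\qquad\Lambda=\frac{dQ}{d\Pi},\qquad\Lambda_0=M^{1-\gamma/4}.$$
Under $Q$, the variable $\log\Lambda$ is a sum of independent terms. They have means $\mathrm{kl}(q_i',\pi_i)$, are at most $\log(1/\eta)$, and have bounded second moments. Thus, for $0<s\le1$,
$$\mathbb E_Q\Lambda^s\le M^{s(1-\gamma/2)+Cs^2}.$$
Taking $s$ to be a small constant gives $Q(\Lambda>\Lambda_0)\le m^{-c}$.

Draw $U'\sim Q$. If $\Lambda(U')\le\Lambda_0$, scan the $M$ decoded vectors, accepting each with probability $(\Lambda/\Lambda_0)\mathbb 1\{\Lambda\le\Lambda_0\}$. Let $U$ be the first accepted vector, and store its word at the bucket's address. If $\Lambda(U')>\Lambda_0$ or no vector is accepted, set $U=U'$ and declare the bucket's points exceptional.

The first accepted vector has law $Q(\cdot\mid\Lambda\le\Lambda_0)$. Hence $U$ has law exactly $Q$. The failure probability is at most $m^{-c}+\exp(-M^{\gamma/4}/2)$.

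Altogether, $\mathbb EU_i=q_i'$ for every $i$, and each point is exceptional with probability at most $m^{-c}$, after decreasing $c$. Let $\mathcal E$ be the event that at most $Nm^{-c/2}$ points are exceptional. By Markov's inequality, $\Pr(\mathcal E)\ge1-\zeta$ for large $m$.

*Step 4: On $\mathcal E$, the vector $U$ is a pattern.* Layer 1 compares each coordinate with its $\mathcal O(m^{0.9})$ dyadic thresholds. Each key digit is affine in these comparisons, so layer 2 computes the key. The remaining operations are as follows.

- Layers 3–5 compute the identifier, which consists of parities.
- Layers 3–5 also compute the address of the run's block. Each digit is a step function of the key with at most $G\le m^{2-\gamma+o(1)}$ changes.
- The same layers compute indicators $A_0$ and $A_1$ of the exceptional keys with $U_i=0$ and $U_i=1$. Each has at most $m^{2-c/2+o(1)}$ changes.
- Layers 6–8 compute the position within the block from the identifier.
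- Lemma A.2 retrieves the stored word. Unused addresses store zero.
- Three more layers compute the decoded bit $Z$ from the word, the identifier and the coarse cell. These comprise at most $(1+\gamma+o(1))\log_2m$ bits.

By Lemma A.1, all of this needs at most $m^{1-c'}$ nonmemory neurons per layer, for some $c'>0$. This many are available for large $m$. The output neuron $\mathbb 1\{Z+A_1-A_0\ge1\}$ equals $U_i$ at every $x_i$.

*Step 5: Removing the error.* Given $\mathbf z\in\mathbb R^N$, let $q_i'$ be $q_i+\zeta\,\mathrm{sign}(z_i)$, clipped to $[0,1]$. Repeat Steps 2–3 until $\mathcal E$ occurs. Conditioning on $\mathcal E$ changes each mean by at most $\zeta$, and does not change means equal to $0$ or $1$. We obtain a random $U\in\mathcal H(\mathbf X)$ with
$$\mathbb E\langle\mathbf z,U-\mathbf q\rangle\ge0.$$

Generate $U^1,U^2,\dots$ in this way, using $\mathbf z^j=\sum_{t\le j}(\mathbf q-U^t)$ to generate $U^{j+1}$. Then $\mathbb E\|\mathbf z^{j+1}\|_2^2\le\mathbb E\|\mathbf z^j\|_2^2+N$, so
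$$\mathbb E\Big\|\mathbf q-\frac1J\sum_{j\le J}U^j\Big\|_2^2\le\frac NJ.$$
Each subnetwork is built in expected polynomial time. Since $\mathrm{Conv}\,\mathcal H(\mathbf X)$ is closed, it contains $\mathbf q$. ∎

### A.3 Theorem 2.3 and Corollary 4.1

*Step 1: A variational formula.* We claim that

$$\mathcal I(q)=\sup_g\mathbb E\,g[q],\tag{7}$$

where $g$ ranges over admissible functions of $(X,Y)$. Jensen's inequality gives
$$\mathbb E\big[q\,(g_1-\log(q/\bar q))\mid X\big]\le\bar q\log\mathbb E[e^{g_1}\mid X]\le0,$$
and likewise for $1-q$ and $g_0$. Hence $\mathbb Eg[q]\le\mathcal I(q)$.

For the converse, take the admissible pair

$$g_1^\eta=\log\frac{q^\eta}{\bar q^\eta},\qquad g_0^\eta=\log\frac{1-q^\eta}{1-\bar q^\eta}.\tag{8}$$

Then $\mathbb Eg^\eta[q]=\mathcal I(q^\eta)+\mathcal O(\eta\log(1/\eta))$. Writing $H$ for the binary entropy, we have $\mathcal I(q)=\mathbb E[H(\bar q)-H(q)]$. Thus $\mathcal I$ is continuous in the uniform norm, and (7) follows as $\eta\to0$.

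By (7), the set $\mathcal Q=\{0\le q\le1:\mathcal I(q)\le\rho\}$ is convex and weakly compact in $L^2$. So is $\mathcal K=\{q-\theta:q\in\mathcal Q,\ \theta\in[0,1]\}$. The set $\mathcal K$ is symmetric, contains $\pm\mathcal Q$, and has gauge $\|\cdot\|_\rho$. This gauge is finite on bounded functions by continuity of $\mathcal I$, and $\|u\|_\infty\le\|u\|_\rho$. Write $\psi(z)=\max_{v\in\mathcal K}\mathbb E[zv]$.

*Step 2: The dual constraint.* Fix a bounded $z=z(X,Y)$. The cone $\{(t,tg):t\ge0,\ g\text{ admissible}\}$ is convex, and the set of $[0,1]$-valued functions is weakly compact. By (7) and Sion's minimax theorem,
$$\max_{q\in\mathcal Q}\mathbb E[zq]=\inf_{t\ge0,\,g}\big\{t\rho+\mathbb E\max(z-tg_1,\,-tg_0)\big\}.$$
For all $h\in\mathcal F$,
$$P_n(zh)\le tP_ng[h]+P_n\max(z-tg_1,\,-tg_0).$$
Apply Lemma 2.1 and the law of large numbers to near-optimal pairs $(t,g)$, for both $z$ and $-z$. We conclude that, w.h.p., all networks satisfy

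$$P_n(zf)\le(\psi(z)+o(1))\|w\|_1.\tag{9}$$

*Step 3: Upper bounds.* Suppose $u=a+(b-a)q$ with $a<b$. Replacing $(a,b)$ by $(1+\varepsilon)(a,b)$ replaces $q$ by $(q+\varepsilon\theta)/(1+\varepsilon)$, where $\theta=-a/(b-a)$. By joint convexity of $\mathrm{kl}$, this *enlargement* divides the information by at least $1+\varepsilon$. The same holds for the empirical information.

The last constraint of (4) says that $\sum_i\mathrm{kl}(q_i,\bar q_i)\le W\log m$, where $q_i=(\delta_i-a)/(b-a)$ and $\bar q_i$ is its cell mean. Enlargement, Theorem 2.2 and (3) therefore turn every feasible point into a network with $f(x_i)=\delta_i$ and $\|w\|_1\le(1+\varepsilon)(b-a)$. The case $a=b=0$ is the zero network. Hence, w.h.p.,

$$\mathcal P^{\rm noncvx}\le(1+\varepsilon)\mathcal P^{\rm ent}.\tag{10}$$

Now fix a bounded nonzero $u$, and enlarge an interval attaining $\|u\|_\rho$. The resulting $q$ has $\mathcal I(q)<\rho$. Approximating $\bar q^\eta$ in $L^1$, for small $\eta$, gives a fixed dyadic step function $\pi$ with values in $(0,1)$ and $\mathbb E\,\mathrm{kl}(q,\pi)<\rho$.

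For large $n$, the grid in (4) refines that of $\pi$. In each cell, the empirical mean minimizes $\sum_i\mathrm{kl}(q_i,\cdot)$. By the law of large numbers, $\delta_i=u(x_i,y_i)$ is therefore feasible w.h.p., with $b-a=(1+\varepsilon)\|u\|_\rho$.

Together with (10), this bounds both programs above by the claimed limits. For $u=Y$, it also gives an exact interpolant of norm at most $(1+\varepsilon)^2\|Y\|_\rho$.

*Step 4: Lower bound when $\beta/n\to\lambda\in(0,\infty)$.* We treat a general loss $\ell$. By weak compactness and convexity, $\mathbb E\ell(u,Y)+\lambda\|u\|_\rho$ has a bounded minimizer $u$. Call the minimum $V$, and put $z=-\partial_t\ell(u,Y)$.

Perturbing $u$ in directions $v\in\mathcal K$ gives $\psi(z)\le\lambda$. Rescaling $u$ gives $\mathbb E[zu]=\lambda\|u\|_\rho$. By convexity and (9),
$$P_n\ell(f,y)+\tfrac\beta n\|w\|_1\ \ge\ P_n\ell(u,y)+P_n(zu)-P_n(zf)+\tfrac\beta n\|w\|_1\ \ge\ V-o(1)(1+\|w\|_1).$$
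A minimizer has $\|w\|_1=\mathcal O(1)$, by comparison with the zero network. With Step 3, this proves part 1 and Corollary 4.1.

*Step 5: Lower bound when $\beta/n\to0$.* Let $0<B<\|Y\|_\rho$. Then $Y\notin B\mathcal K$, so some $z\in L^2$ satisfies $\mathbb E[zY]>B\psi(z)$. Since $\mathcal K$ is bounded, we may truncate $z$ to make it bounded.

By (9), w.h.p. no network has both $\|w\|_1\le B$ and $P_n(f-y)^2=o(1)$. Step 3 shows that every minimizer has $P_n(f-y)^2=\mathcal O(\beta/n)$. Hence its norm exceeds $B$, as does that of every interpolant. This proves part 2.

In both cases the limit for the squared loss is positive, so the ratio of the two programs tends to one. If $\beta\ge n$, zero solves both programs, because $\|\mathbf y\|_1\le n$. A general sequence $\beta_n$ is handled by passing to subsequences on which $\beta_n/n$ converges in $[0,\infty]$. ∎

### A.4 Corollary 2.4

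Solve the convex program (4) to relative accuracy $\varepsilon$, keeping the zero solution if it is better. Then $b-a\le n/(2\beta)$. Enlarge the interval by the factor $1+\varepsilon$. Use Theorem 2.2 to sample $J=\lceil n^3/\beta^2\rceil$ subnetworks, and combine them by (3).

The resulting network has outputs $\boldsymbol\delta+\mathbf e$, where
$$\mathbb E\|\mathbf e\|_2^2\le(1+\varepsilon)^2(b-a)^2n/J=\mathcal O\big(\beta(b-a)/n\big).$$
We have $\|\boldsymbol\delta+\mathbf e-\mathbf y\|_2^2\le(1+\varepsilon)\|\boldsymbol\delta-\mathbf y\|_2^2+(1+1/\varepsilon)\|\mathbf e\|_2^2$. By Markov's inequality, the objective is w.h.p. at most $(1+\mathcal O(\varepsilon))\mathcal P^{\rm ent}$. Apply Theorem 2.3 and rescale $\varepsilon$. ∎

### A.5 Proposition 3.2

Samples with $q\approx\bar q$ consume almost no capacity. We show that they can serve as a validation set, although the network was trained on them.

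*Step 1: Marking samples.* Fix $\tau\in(0,1/2)$, and define
$$A=\{|q-\bar q|\le\tau\bar q(1-\bar q)\},\qquad\alpha(x)=\Pr(A\mid X=x).$$
Then $\alpha>0$ almost surely. Where $0<\bar q<1$, this is the support assumption. Where $\bar q\in\{0,1\}$, we have $q=\bar q$ almost surely.

Choose $\kappa>0$ so that $G=\{\alpha\ge\kappa\}$ has probability at least $1-\tau$. If $x_i\in G$ and $(x_i,y_i)\in A$, mark sample $i$ with probability $\kappa/\alpha(x_i)$. Each sample is marked with probability $\mu=\kappa\Pr(G)$, and a marked input has the law of $X$ given $G$. The set $T$ of marked indices satisfies $|T|=(1+o(1))\mu n$ w.h.p.

*Step 2: A class determined by the unmarked samples.* Take $g=g^\eta$ from (8), with $\eta$ so small that $\mathbb Eg[q]\ge\rho-\tau\mu$. On $A$, both ratios in (8) lie in $[1-\tau,1+\tau]$. Hence $|g_0|,|g_1|\le2\tau$ on $A$, whatever the value of $\eta$.

Choose $\delta\le\tau\mu$ with $2\delta\|g\|_\infty\le\tau\mu$. W.h.p., every $p\in\mathrm{Conv}\,\mathcal F$ with $P_n|p-q|\le\delta$ satisfies $P_ng[p]\ge\rho-2\tau\mu-o(1)$. Removing the marked samples costs at most $2\tau\mu+o(1)$. So every such $p$ belongs to
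$$\mathcal G=\Big\{p\in\mathrm{Conv}\,\mathcal F:\ \frac1n\sum_{i\notin T}g[p](x_i,y_i)\ge\rho-5\tau\mu\Big\}.$$
This class depends only on $T$ and the unmarked samples. If it is empty, there is nothing to prove.

*Step 3: This class has small complexity on the marked samples.* Give each sample an independent uniform sign $s$. For $u\in\{0,1\}$, define $\tilde g_u=g_u$ on unmarked samples and $\tilde g_u=\sqrt\tau\,su-3\tau$ on marked samples. On a marked sample,
$$\mathbb E_se^{\tilde g_u}\le e^{\tau/2-3\tau}\le e^{g_u}.$$
Thus $\tilde g$ is admissible. By Lemma 2.1, w.h.p. all $p\in\mathrm{Conv}\,\mathcal F$ satisfy
$$\frac1n\sum_{i\notin T}g[p](x_i,y_i)+\frac{\sqrt\tau}n\sum_{i\in T}s_ip(x_i)-3\tau\frac{|T|}n\le\rho+o(1).$$
By the definition of $\mathcal G$, it follows that w.h.p.
$$\sup_{p\in\mathcal G}\frac1{|T|}\sum_{i\in T}s_ip(x_i)\le9\sqrt\tau.$$
The left side is always at most one. Its conditional expectation given $T$ and the unmarked samples is therefore at most $9\sqrt\tau+o(1)$, w.h.p.

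*Step 4: Validation.* Under this conditioning, $\mathcal G$ is fixed and the marked inputs are i.i.d. with the law of $X$ given $G$. By (5), w.h.p. all $p\in\mathcal G$ satisfy
$$\mathbb E\big[\,|p-\bar q|\ \big|\ G\,\big]\le\frac1{|T|}\sum_{i\in T}|p(x_i)-\bar q(x_i)|+19\sqrt\tau.$$
If $P_n|p-q|\le\delta$, the average on the right is at most $\delta n/|T|+\tau\le3\tau$. Hence $\mathbb E|p-\bar q|\le4\tau+19\sqrt\tau$, which is below $\varepsilon$ for small $\tau$. ∎

### A.6 Theorem 3.1

Write $B_*=\|Y\|_\rho$ and $q_{a,b}=(Y-a)/(b-a)$.

*Part 1.* Consider the compact set
$$\mathcal A=\{(a,b):a\le a_0,\ b\ge b_0,\ b-a\le B_*\}.$$
Every point of $\mathcal A$ satisfies $\mathcal I(q_{a,b})\ge\rho$. For $(a_0,b_0)$, this is the assumption $\rho\le\rho_c$. At any other point, $\mathcal I(q_{a,b})<\rho$ would allow us to shorten the interval slightly, by continuity of $\mathcal I$. That would contradict the definition of $B_*$.

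Write a near-minimizer as $f=a+(b-a)p$, as in (3). By Theorem 2.3, uniformly over near-minimizers and w.h.p.,
$$b-a\le B_*+o(1),\qquad P_n(f-y)^2=o(1).$$
Since $a\le f\le b$ and $a\le0\le b$, this forces $a\le a_0+o(1)$ and $b\ge b_0-o(1)$. Thus $(a,b)$ is within $o(1)$ of $\mathcal A$, and $P_n|p-q_{a,b}|=o(1)$.

Fix $\varepsilon>0$. For each $(a',b')\in\mathcal A$, Proposition 3.2 applies to $q_{a',b'}$ and supplies some $\delta'>0$. Choose an open neighborhood of $(a',b')$ on which
$$|a-a'|+|b-b'|\le\varepsilon,\qquad\|q_{a,b}-q_{a',b'}\|_\infty\le\delta'/2.$$
Finitely many of these neighborhoods cover $\mathcal A$. W.h.p., every near-minimizer falls in one of them, and then $\mathbb E|p-\bar q_{a',b'}|\le\varepsilon$.

Since $a'+(b'-a')\bar q_{a',b'}=f_*$, we get $\mathbb E|f-f_*|\le C\varepsilon$. Finally, $\|f\|_\infty\le B_*+o(1)$, so convergence in $L^1$ implies convergence in $L^2$.

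*Parts 2 and 3.* The solution of (1) clips the labels to an interval $[a_n,b_n]\subseteq[a_0,b_0]$ containing zero. Its objective is at most $\beta(b_0-a_0)=o(n)$. Hence $a_n\to a_0$, $b_n\to b_0$ and $\mathcal P^{\rm cf}/\beta\to b_0-a_0$ in probability.

If $\rho<\rho_c$, the interval $[a_0,b_0]$ is infeasible in the definition of $B_*$. Therefore $B_*>b_0-a_0$, and Theorem 2.3 gives the first claim of part 2.

Now let $\rho>\rho_c$, and take $\pi$ as in part 3. One valid choice is $\pi=\bar q_0$. After an arbitrarily small change in $L^1$, we may assume that $\pi$ is a dyadic step function with values in $(0,1)$, still with $\mathbb E\,\mathrm{kl}(q_0,\pi)<\rho$.

Let $q_i$ be the clipped label, rescaled from $[a_n,b_n]$ to $[0,1]$. Then $\max_i|q_i-q_0(y_i)|\to0$, so
$$\frac1n\sum_i\mathrm{kl}(q_i,\pi(x_i))\to\mathbb E\,\mathrm{kl}(q_0,\pi)<\rho.$$

Fix an integer $K$, and draw $Kn$ additional independent inputs. Give each additional input $x$ the target $\pi(x)$, which adds nothing to the relative entropy. All $(K+1)n$ inputs are separated w.h.p. Theorem 2.2 then gives $p\in\mathrm{Conv}\,\mathcal F$ that equals $q_i$ on the training inputs and $\pi$ on the additional inputs.

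The network $f=a_n+(b_n-a_n)p$ has objective at most $\mathcal P^{\rm cf}$. By (3), no network has a smaller objective than $\mathcal P^{\rm cf}$. So $f$ is a global minimizer, which completes part 2.

Apply (5) to the additional inputs, with $\mathcal G=\mathrm{Conv}\,\mathcal F$. Lemma 2.1 and Massart's lemma give
$$\mathbb E|p-\pi|\le2\sqrt{2\rho/K}+o(1).$$
Since $K$ is arbitrary and all functions are bounded, the approximation claim in part 3 follows. The choice $\pi=\bar q_0$ gives consistent minimizers.

Finally, take $\pi=(1-t)\bar q_0+t\,\mathbb 1\{\bar q_0<\tfrac12\}$ with $0<t<1-e^{-(\rho-\rho_c)}$. Then
$$\mathbb E\,\mathrm{kl}(q_0,\pi)\le\rho_c-\log(1-t)<\rho,\qquad|\pi-\bar q_0|\ge t/2.$$
Letting $t$ increase to $1-e^{-(\rho-\rho_c)}$ gives the stated lower bound on the excess risk. ∎
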